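# A short proof of the asymptotic approximation of EPMC for ridge type linear discriminant analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns ridge type linear discriminant analysis for two $p$-variate normal populations with a common covariance matrix. Both sample sizes tend to infinity and are $O(p^\gamma)$ with $0<\gamma<1/2$. Hyodo (2009) obtained an approximation of the expected probability of misclassification (EPMC), assuming that normalized traces of powers of the covariance matrix converge and that two quadratic forms in the mean difference are of order $p$. We prove his theorem from the inequality $1-x\le(1+x)^{-1}\le1$ for $x\ge0$ and Markov's inequality. The proof shows that, under these assumptions, the EPMC and its approximation both tend to zero. We also show that, if the two sample sizes are comparable and the limiting traces are replaced by their finite-$p$ values, the approximation holds for arbitrary mean vectors and every positive ridge parameter.

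*AMS 2020 Mathematics Subject Classification.* 62H30, 62E20.

*Key words and phrases.* Expected probability of misclassification, high-dimensional data, linear discriminant analysis, ridge type estimator.

## §1. Introduction

Suppose that an observation $x$ is to be assigned to $\Pi_1:N_p(\mu_1,\Sigma)$ or $\Pi_2:N_p(\mu_2,\Sigma)$, where the parameters are unknown and $\Sigma$ is positive definite. Independent training samples of sizes $N_1$ and $N_2$ provide the sample means $\bar x_1,\bar x_2$ and the unbiased pooled covariance matrix $S$, with $n=N_1+N_2-2$ degrees of freedom. Since $S$ is singular for $p>n$, ridge type linear discriminant analysis (RTLDA) works with

$$
S_r=S+\lambda I,\qquad \lambda=\frac{\sqrt p\,\hat a_1}{n},\qquad \hat a_1=\frac{\operatorname{tr}S}{p}. \tag{1.1}
$$

It chooses $\Pi_1$ exactly when

$$
W_r=(\bar x_1-\bar x_2)'S_r^{-1}\{x-\tfrac12(\bar x_1+\bar x_2)\}>0 .
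$$

By symmetry, it suffices to study the EPMC $e(2|1)=\Pr(W_r\le0\mid x\in\Pi_1)$.

Srivastava and Kubokawa (2007) studied discrimination with an empirical Bayes ridge estimator. For $p$ and $n$ of the same order, error rates of ridge type rules were obtained by Kubokawa, Hyodo and Srivastava (2013), Dobriban and Wager (2018), and Wang and Jiang (2018). The case $n=O(p^\gamma)$, $\gamma<1/2$, is the subject of Hyodo (2009, Theorem 1), whose proof is the only earlier one known to us. It splits the conditional mean and variance of $W_r$ into eight terms and evaluates them through limit theorems for the eigenvalues and eigenvectors of a singular Wishart matrix.

Our proof rests on the observation that, under Hyodo's assumptions, the two probabilities being compared both tend to zero. One-sided bounds are therefore enough, and they follow by comparing RTLDA with the Euclidean distance rule. For a bias-corrected form of that rule, Aoshima and Yata (2014) gave conditions for vanishing error, and Watanabe, Hyodo, Seo and Pavlenko (2014) derived a normal approximation by moment calculations.

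Section 2 contains the complete proof of Hyodo's theorem. Section 3 gives an extension that allows weak signals, for which the error need not vanish. Section 4 concludes. The Appendix is needed only for Section 3.

## §2. Asymptotic approximation of EPMC

Put

$$
\delta=\mu_1-\mu_2,\quad \Delta_0=\frac{\delta'\delta}{p},\quad \Delta_1=\frac{\delta'\Sigma\delta}{p},\quad a_i=\frac{\operatorname{tr}\Sigma^i}{p},\quad \tau=\frac1{N_1}+\frac1{N_2}.
$$

All limits are taken as $p\to\infty$. The assumptions are the following.

- **A1:** $N_1,N_2\to\infty$ and $n=O(p^\gamma)$ for some $0<\gamma<1/2$.
- **A2:** $a_i\to a_{i0}\in(0,\infty)$ for $i=1,\dots,6$.
- **A3:** $\Delta_0$ is bounded away from $0$ and $\infty$.
- **A4:** $\Delta_1$ is bounded away from $0$ and $\infty$.

Hyodo writes the growth conditions as $N_i=O(p^\gamma)$ and $0<\Delta_j<\infty$. We have made their asymptotic meaning explicit. Remark 1 shows that his statement would be false if bounded sample sizes, or $\Delta_0\to0$, were allowed.

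We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Inequalities between symmetric matrices refer to the positive semidefinite order. Two standard facts are used.

- The statistics $\bar x_1,\bar x_2,S$ are independent, and $nS=YY'$, where the $n$ columns of $Y$ are independent $N_p(0,\Sigma)$ vectors.
- If $y\sim N_p(\nu,C)$ and $M$ is a fixed symmetric matrix, then

$$
E(y'My)=\operatorname{tr}(MC)+\nu'M\nu,\qquad \operatorname{Var}(y'My)=2\operatorname{tr}\{(MC)^2\}+4\nu'MCM\nu. \tag{2.1}
$$

Let

$$
f=\bar x_1-\mu_1\sim N_p(0,\Sigma/N_1),\qquad g=\bar x_2-\mu_1\sim N_p(-\delta,\Sigma/N_2),\qquad d=f-g,
$$

and define

$$
U=\tfrac12d'S_r^{-1}(f+g),\qquad V=d'S_r^{-1}\Sigma S_r^{-1}d .
$$

Then $W_r=d'S_r^{-1}(x-\mu_1)-U$. For $x\in\Pi_1$, its conditional law given the training data is $N(-U,V)$, with $V>0$ almost surely. This gives the usual representation (see Fujikoshi (2000))

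$$
e(2|1)=E\,\Phi(U/\sqrt V), \tag{2.2}
$$

where $\Phi$ is the standard normal distribution function. Hyodo's approximation is $\Phi(\xi)$, where

$$
\xi=-\frac{\sqrt p\,u_0}{2\sqrt{v_0}},\qquad u_0=\frac{\Delta_0}{a_{10}}+\frac1{N_2}-\frac1{N_1},\qquad v_0=\frac{\Delta_1+\tau a_{20}}{a_{10}^2}.
$$

**Theorem 1** (Hyodo (2009)). *Under A1–A4,*

$$
|\Phi(U/\sqrt V)-\Phi(\xi)|\to0\ \text{ in probability},\qquad |e(2|1)-\Phi(\xi)|\to0 .
$$

*In fact, $\xi\to-\infty$, and $U/\sqrt V\to-\infty$ in probability.*

**Proof.** Since $\liminf u_0>0$ and $v_0=O(1)$, we have $\xi\to-\infty$.

Put $A=\lambda S_r^{-1}=(I+S/\lambda)^{-1}$, so that

$$
2\lambda U=f'Af-g'Ag,\qquad \lambda^2V=d'A\Sigma Ad. \tag{2.3}
$$

Applying $1-x\le(1+x)^{-1}\le1$ to the eigenvalues of $S/\lambda$ gives $I-S/\lambda\le A\le I$. As $A$ is positive definite, also $\|A\|\le1$. Hence

$$
2\lambda U\le|f|^2-|g|^2+\frac{g'Sg}{\lambda},\qquad \lambda^2V\le\|\Sigma\|\,|f-g|^2. \tag{2.4}
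$$

The statistic $\hat a_1$ has mean $a_1$ and variance $2a_2/(np)\to0$, and $\sqrt p/n\to\infty$. So $\lambda\to\infty$ in probability. Moreover, since $S$ is independent of $g$,

$$
E|f|^2=\frac{pa_1}{N_1}=o(p),\qquad E|g+\delta|^2=\frac{pa_1}{N_2}=o(p),\qquad E(g'Sg)=p\Delta_1+\frac{pa_2}{N_2}=O(p).
$$

Markov's inequality now gives $|f|^2=o_P(p)$, $|g|^2=p\Delta_0+o_P(p)$ and $g'Sg/\lambda=o_P(p)$. Since $\|\Sigma\|\le(\operatorname{tr}\Sigma^2)^{1/2}=O(\sqrt p)$, the bounds (2.4) become

$$
2\lambda U\le-p\Delta_0+o_P(p),\qquad \lambda\sqrt V=O_P(p^{3/4}).
$$

By A3, $U/\sqrt V\to-\infty$ in probability. Thus $\Phi(U/\sqrt V)\to0$ in probability, and $e(2|1)\to0$ by (2.2) and bounded convergence. ∎

The convergence is uniform in the following sense. Fix $K>1$ and sample sizes satisfying A1. Let $\Theta_p$ be the set of parameters for which $a_1,a_2,a_{10},a_{20},\Delta_0,\Delta_1$ all lie in $[K^{-1},K]$. The proof used A2–A4 only through such bounds, so it applies to every sequence of parameters in $\Theta_p$. Applying it to a sequence that comes within $1/p$ of the supremum, we obtain

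$$
\lim_{p\to\infty}\ \sup_{\Theta_p}|e(2|1)-\Phi(\xi)|=0. \tag{2.5}
$$

**Remark 1.** Neither $N_i\to\infty$ nor the positive lower bounds on the signal can be omitted from Theorem 1. Take $N_2=2N_1$, $\Sigma=cI$ and $\delta'\delta=cp/N_2$, where $c=c_p\to1$. Then $a_{i0}=1$ and

$$
\xi=-\frac{c-1}{2\sqrt{c^2+3}}\sqrt{\frac p{N_2}} .
$$

The rule is scale invariant, so the law of $U/\sqrt V$ does not depend on $c$. However, $\Phi(\xi)=1/2$ for $c=1$, whereas $\Phi(\xi)\to0$ for $c=1+1/\log p$. The approximation therefore fails for at least one of these choices. If $N_1$ is fixed, the only assumption violated is $N_i\to\infty$. If $N_1\asymp p^\gamma$, only the lower bounds in A3 and A4 are violated.

**Remark 2.** Hyodo's argument passes through the relation $U/\sqrt V-\xi=o_P(1)$. We do not use it, and it can fail when no rate is imposed in A2. For $N_1=N_2$, $\Sigma=cI$ and $\delta'\delta=cp$, we have $\xi=-\frac12\sqrt p\,(1+\tau/c^2)^{-1/2}$. The two choices of $c$ in Remark 1 again give the same law of $U/\sqrt V$. Their values of $\xi$ differ by a quantity of order $\tau\sqrt p/\log p\to\infty$.

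## §3. Approximation for weak signals

The obstruction in Remark 1 for weak signals comes from using the limits $a_{10},a_{20}$ in place of $a_1,a_2$. Put

$$
t=\operatorname{tr}\Sigma,\qquad m=\delta'\delta+\Big(\frac1{N_2}-\frac1{N_1}\Big)t,\qquad s=(\delta'\Sigma\delta+\tau\operatorname{tr}\Sigma^2)^{1/2}.
$$

Replacing $a_{i0}$ by $a_i$ turns $\xi$ into $\xi_p=-m/(2s)$. From now on, $\lambda$ may be any positive statistic of the training data, for example (1.1). The following lemma is proved in the Appendix.

**Lemma 1.** *Under A1 and A2,*

(i) $2\lambda U=-m+o_P(s)+O_P(ns^2/t)$,

(ii) $\lambda\sqrt V=s\{1+o_P(1)\}$.

**Theorem 2.** *Assume A1, A2 and at least one of the following:*

(a) $\Delta_1=O(1)$;

(b) *$N_1/N_2$ is bounded away from $0$ and $\infty$.*

*Then, for any positive ridge parameter $\lambda$,*

$$
|\Phi(U/\sqrt V)-\Phi(\xi_p)|\to0\ \text{ in probability},\qquad |e(2|1)-\Phi(\xi_p)|\to0 .
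$$

*Under (b), the second convergence is uniform over all $\mu_1,\mu_2\in\mathbb R^p$.*

**Proof.** We first check that $ns^2/t=o(s+|m|)$. Under (a), $s=O(\sqrt p)$, so $ns/t\to0$. Under (b), $n\tau=O(1)$, and we use

$$
s^2\le\|\Sigma\|(\delta'\delta+\tau t)\le\|\Sigma\|(|m|+2\tau t),\qquad \eta:=\frac{n\|\Sigma\|}{t}=O\Big(\frac n{\sqrt p}\Big)\to0 .
$$

If $|m|\ge\tau t$, then $ns^2/t\le3\eta|m|$. Otherwise $(ns/t)^2\le3\eta n\tau$. This proves the claim.

Lemma 1 now yields

$$
U/\sqrt V=\xi_p+o_P(1+|\xi_p|).
$$

If $|y-x|\le\varepsilon(1+|x|)$ with $\varepsilon\le1/2$, every $z$ between $x$ and $y$ satisfies $1+|x|\le2(1+|z|)$. The mean value theorem then gives

$$
|\Phi(y)-\Phi(x)|\le2\varepsilon\sup_z\,(1+|z|)\Phi'(z),
$$

and the supremum is finite. This proves the first assertion, and the second follows from (2.2). Under (b) the sequence of mean vectors was arbitrary, so uniformity follows as in (2.5). ∎

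For example, let $N_1=N_2$, $\Sigma=I$ and $\delta'\delta=2h\sqrt{\tau p}$ with fixed $h>0$. Under A1, Theorem 2 gives the nonzero limit $e(2|1)\to\Phi(-h)$.

**Remark 3.** Under (b), A3 and A4 in Theorem 1 can be replaced by the single condition $\liminf\Delta_0>0$. Indeed, then $u_0\asymp\Delta_0$, and $\Delta_1\le\|\Sigma\|\Delta_0$ gives $v_0=O(\sqrt p\,\Delta_0)$. Hence $\xi\to-\infty$. The same calculation gives $\xi_p\to-\infty$, and Theorem 2 applies.

## §4. Conclusion

Under A1–A4 the ridge parameter (1.1) diverges, and the bounds (2.4) suffice to show that the EPMC of RTLDA and Hyodo's approximation both vanish. Only $\operatorname{tr}\Sigma$ and $\operatorname{tr}\Sigma^2$ among the six traces are needed, and no limit theory for sample eigenvalues or eigenvectors enters. Under the conditions of Theorem 2, the finite-$p$ version of the formula stays valid when the error does not vanish, whatever positive ridge parameter is used. Both theorems concern the absolute error of the approximation and make no claim about its relative error.

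## Appendix

We assume A1 and A2 throughout. Put $B=I-A=S(S+\lambda I)^{-1}$, so that $0\le B\le I$.

### A.1. A preliminary result

The next lemma uses the familiar fact that the Gram matrix of a few high-dimensional observations is close to a multiple of the identity. See Hall, Marron and Neeman (2005), Ahn, Marron, Muller and Chi (2007), and Srivastava (2007).

**Lemma A.1.** *Each of $f'Bf$, $g'Bg$ and $d'Bd$ is $O_P(ns^2/t)$.*

**Proof.** The matrix $Y'Y$ has mean $tI_n$. Its diagonal entries have variance $2\operatorname{tr}\Sigma^2$, and its other entries have variance $\operatorname{tr}\Sigma^2$. In the Frobenius norm, therefore,

$$
E\|Y'Y-tI_n\|_F^2=n(n+1)\operatorname{tr}\Sigma^2=o(t^2).
$$

The matrices $Y'Y$ and $nS$ have the same nonzero eigenvalues. So, with probability tending to one, every nonzero eigenvalue $\ell$ of $S$ is at least $t/(2n)$. On this event $\ell/(\ell+\lambda)\le1\le2n\ell/t$. Since $B$ vanishes on the kernel of $S$, it follows that $B\le(2n/t)S$.

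By independence, $E(f'Sf+g'Sg)=E(d'Sd)=s^2$. Markov's inequality completes the proof. ∎

### A.2. Proof of Lemma 1

The moments below are those of the Euclidean distance rule; compare Watanabe et al. (2014, Section 2).

(i) By (2.1) and independence, $|f|^2-|g|^2$ has mean $-m$ and variance

$$
2\Big(\frac1{N_1^2}+\frac1{N_2^2}\Big)\operatorname{tr}\Sigma^2+\frac4{N_2}\delta'\Sigma\delta\le4\tau s^2=o(s^2).
$$

By (2.3), $2\lambda U=|f|^2-|g|^2-f'Bf+g'Bg$. Chebyshev's inequality and Lemma A.1 give (i).

(ii) Since $d\sim N_p(\delta,\tau\Sigma)$, the form $d'\Sigma d$ has mean $s^2$ and variance

$$
2\tau^2\operatorname{tr}\Sigma^4+4\tau\,\delta'\Sigma^3\delta\le4\tau\|\Sigma\|^2s^2\le\frac{4\|\Sigma\|^2}{\operatorname{tr}\Sigma^2}\,s^4=o(s^4).
$$

The last step uses $\|\Sigma\|^2\le(\operatorname{tr}\Sigma^4)^{1/2}=O(\sqrt p)$. Hence $|\Sigma^{1/2}d|=s\{1+o_P(1)\}$. On the other hand, $B^2\le B$ and Lemma A.1 give

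$$
|\Sigma^{1/2}Bd|^2\le\|\Sigma\|\,d'Bd=O_P\Big(\frac{n\|\Sigma\|}{t}\,s^2\Big)=o_P(s^2).
$$

By (2.3), $\lambda\sqrt V=|\Sigma^{1/2}d-\Sigma^{1/2}Bd|$, so (ii) follows from the triangle inequality. ∎
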